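# Limits of Knowledge Transfer in Over-the-Air Federated Distillation: An Exponential Gap Between Linear and Softmax Outputs on Fixed Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—In label-wise federated distillation (FD), wireless devices (WDs) exchange one averaged prediction per class. Over-the-air transceivers for FD have been designed to speed up local training, which leaves open how much a WD can learn from the others. We define the *worth* of FD as the number of extra samples that an isolated, computationally unrestricted learner needs to match its Brier test risk, within a fixed tolerance, on every instance. Let $K$ be the number of classes and $\tau$ the sum of the step sizes. For models on fixed bounded features, we determine the worth over all transceivers whose broadcasts have bounded second moments. With linear outputs, squared loss and stable step sizes, it is $\Theta(K\log^2\tau)$ for large $\tau$, whatever the model size, number of WDs and channel quality. With softmax outputs, cross-entropy loss, two classes and distillation weight above $1/4$, it lies between $\Omega(\tau/\log\tau)$ and $O(\tau)$. This lower bound is attained by unmodified FD with sufficiently accurate aggregation. Both lower bounds use specially constructed models and datasets. Finally, for general smooth models with bounded losses, $T$ rounds of unbiased aggregation with data-independent Gaussian noise and steps proportional to $1/\sqrt t$ are worth $O(\sqrt T)$ samples.

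**Index Terms**—Federated distillation, over-the-air computation, transceiver design, sample complexity, softmax.

## I. Introduction

Federated learning lets wireless devices (WDs) benefit from each other's data, but exchanging model parameters is expensive. Label-wise federated distillation (FD) [1] avoids this exchange. Each WD averages its predictions over its samples of each class, a parameter server (PS) aggregates these averages, and the result regularizes local training. With $K$ classes, a round carries $K^2$ scalars and needs no public dataset. The aggregation can be done over the air [2]. Hu *et al.* [3] formulated the resulting transceiver design problem, using a bound on the gradient norms of the local losses as the objective.

A small local gradient does not certify collaboration, because a WD that trains alone also obtains one. The purpose of the transceiver is to let a WD predict better than its own data would allow. It is unclear whether class averages can do this at all. They do not identify any input, yet over $T$ rounds they amount to $K^2T$ numbers.

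The closest analyses concern richer messages. The authors of [4] studied distillation and co-distillation on common samples, in the kernel regime and with squared losses. In [5], agents exchange kernel regressors and label their data with them. The minimax rates in [6] are for logits reported separately on public probes, and [7] uses outputs on random inputs. For label-wise FD, experiments show both competitive accuracy [1], [4] and failures under heterogeneous data [8]. We know of no published result that determines how much it can transfer as training proceeds.

There are two difficulties. An upper bound must cover nonlinear and adaptive transceivers, which may use the broadcast to steer a model. A lower bound must move many individual labels through averages that are shared by all samples of a class. We address both in terms of the total training time $\tau$, the sum of the step sizes. Our contributions are as follows.

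- We measure collaboration by the *worth* of FD: the number of extra samples with which a stand-alone learner can always match its Brier test risk, up to a tolerance.
- For linear outputs on fixed bounded features, with squared loss and stable steps, the worth over all transceivers with bounded broadcasts is $\Theta(K\log^2\tau)$ for large $\tau$. The lower bound uses a constructed instance and a transceiver that does not average.
- For softmax outputs on such features, with cross-entropy loss, the worth is $O(\tau)$. For $K=2$ and distillation weight $\gamma>1/4$, we construct an instance on which the FD update of [3] transfers $d$ arbitrary labels in time $O(d\log d)$, provided that the aggregation errors are at most $c/d$. In terms of worth, accurate averaging is then optimal among all transceivers up to a logarithmic factor.
- For smooth models with bounded losses, the schedule $\eta_t=\eta_0/\sqrt t$, and unbiased aggregation with data-independent Gaussian noise, the worth is $O(\sqrt T)$.

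Thus the squared-loss kernel model, often adopted for tractability, understates exponentially what label-wise FD can transfer.

Section II presents the system model and Section III defines the worth. Section IV states the results, which Section V compares. Section VI concludes. The proofs are in the appendices.

## II. System Model

### A. FD System

There are $M$ WDs and $K\ge2$ classes. WD $i$ holds a dataset $\mathcal B_i$ of $B_i$ pairs $(\mathbf u,v)$, where $\mathbf u$ is an input and $v$ its label. Let $\mathcal B_i^k$ be the part with label $k$, and let $B^k=\sum_i|\mathcal B_i^k|$. The model output is $G_\theta(\mathbf u)\in\mathbb R^K$. In round $t=1,\dots,T$, the exact class averages are

$$
\mathbf q_t^k=\frac1{B^k}\sum_{i=1}^M\sum_{(\mathbf u,k)\in\mathcal B_i^k}G_{\theta_{i,t}}(\mathbf u). \tag{1}
$$

The PS broadcasts a *teacher* $\mathbf r_t=(\mathbf r_t^1,\dots,\mathbf r_t^K)$, with $\mathbf r_t^k\in\mathbb R^K$. As in [3], WD $i$ then performs

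$$
\theta_{i,t+1}=\theta_{i,t}-\eta_t\nabla F_i(\theta_{i,t};\mathbf r_t),\qquad
F_i(\theta;\mathbf r)=\frac1{B_i}\sum_{(\mathbf u,v)\in\mathcal B_i}\Big[f(\theta;\mathbf u,v)+\gamma\|G_\theta(\mathbf u)-\mathbf r^v\|^2\Big]. \tag{2}
$$

Here $f$ is the training loss and $\gamma>0$ is the distillation weight. The steps $0<\eta_t\le\eta_0$ are fixed in advance, and $\tau=\sum_{t=1}^T\eta_t$. Constant steps give $\tau=\Theta(T)$. The schedule $\eta_t=\eta_0/\sqrt t$ of [3] gives $\tau=\Theta(\sqrt T)$.

### B. Transceivers

In [3], the WDs invert their beamformed channels so that their signals add with the weights in (1). Taking the real part of the estimate gives

$$
\mathbf r_t^k=\mathbf q_t^k+\sigma_{k,t}\mathbf n_t^k, \tag{3}
$$

where the $\mathbf n_t^k$ are fresh independent standard Gaussian vectors. The powers, fading, normalization and beamformer determine $\sigma_{k,t}$. We call (3) an *aligned* transceiver.

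More generally, for $\rho\ge1$, a *$\rho$-bounded transceiver* is any causal mechanism that produces teachers with

$$
\mathbb E\|\mathbf r_t^k\|^2\le\rho^2\quad\text{for all }k,t. \tag{4}
$$

The expectation is conditional on the datasets and initial parameters. The uplink is unrestricted, and the PS may even know all the data and the test distribution. For probability-valued outputs, (3) satisfies (4) with $\rho^2=1+K\sigma^2$ if all $\sigma_{k,t}\le\sigma$.

### C. Fixed-Feature Models

A fixed-feature model computes

$$
\mathbf z_\Theta(\mathbf u)=\mathbf z_0(\mathbf u)+\Theta^\top\phi(\mathbf u),\qquad \Theta\in\mathbb R^{D\times K},\quad\|\phi(\mathbf u)\|\le1,
$$

and starts from $\Theta=0$. The dimension $D$, the feature map $\phi$ and the initial output $\mathbf z_0$ are arbitrary. We consider two output layers, with $\mathbf e_v$ denoting the $v$-th basis vector.

- *Linear outputs:* $G_\Theta=\mathbf z_\Theta$ and $f=\|G_\Theta(\mathbf u)-\mathbf e_v\|^2$.
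- *Softmax outputs:* $G_\Theta=\operatorname{softmax}(\mathbf z_\Theta)$ and $f=-\ln G_\Theta(\mathbf u)[v]$.

## III. Performance Metric and Problem Formulation

We follow WD 1. Under a test distribution $P$, the Brier risk of a predictor $g$ is

$$
\mathcal R(g)=\mathbb E_{(\mathbf u,v)\sim P}\|g(\mathbf u)-\mathbf e_v\|^2 .
$$

Let $g_{\rm FD}=G_{\theta_{1,T+1}}$ be the final model of WD 1.

A *local instance* consists of the model, initial parameter and dataset of WD 1. An *environment* consists of $P$, the other WDs and the transceiver. The datasets need not be drawn from $P$. A *stand-alone learner* knows the local instance and the training parameters, and receives $m$ independent samples from $P$. It does not communicate and does not know the environment. Its computation is unrestricted.

***Definition 1:*** Fix a class of local instances and environments, and let $0<\epsilon\le1$. The *worth* $W_\epsilon$ is the least $m$ such that every local instance admits a stand-alone learner $\hat g$ with

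$$
\mathbb E\,\mathcal R(\hat g)\le\mathbb E\,\mathcal R(g_{\rm FD})+\epsilon\quad\text{in every environment}.
$$

An upper bound on $W_\epsilon$ therefore applies to every dataset and distribution. A lower bound requires one family of tasks on which FD is useful. Our problem is to determine $W_\epsilon^{\rm lin}$ and $W_\epsilon^{\rm soft}$, the worths of the two model classes over all $\rho$-bounded transceivers.

## IV. Optimal Knowledge Transfer

### A. Linear Outputs

Let $L=2(1+\gamma)$, which bounds the curvature of the local loss, and let $\Lambda=2+L\tau$.

***Theorem 1:*** Suppose that $\eta_0\le1/L$.

(a) For all $\tau$,

$$
W_\epsilon^{\rm lin}\le\frac{8K}{\epsilon}\,\big\lceil\log_2(2\Lambda)\big\rceil\,\Big\lceil\log_2\frac{120\rho\Lambda}{\epsilon}\Big\rceil. \tag{5}
$$

(b) There is $\tau_0=\tau_0(\gamma)$ such that, if $\tau\ge\max\{\tau_0,K^{16}\}$ and $\epsilon\le1/8$, then

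$$
W_\epsilon^{\rm lin}\ge\frac K2\Big\lfloor\frac{\ln^2\tau}{64\pi^2}\Big\rfloor .
$$

This is attained with teachers that are probability vectors.

*Proof:* See Appendix B. ∎

The bound (5) does not involve $M$, $D$, the dataset sizes or the channel. The teacher enters (2) through only $K$ feature averages. Gradient descent filters these at $O(\log\tau)$ time scales, and each scale retains $O(\log\tau)$ significant directions per class.

The theorem also limits statistical rates. Let $\mathcal E(n)$ be the minimax excess Brier risk over a family $\mathcal P$ with $n$ samples.

***Corollary 1:*** Suppose that WD 1 has $B$ independent samples from $P\in\mathcal P$ and uses a fixed linear-output model with $\eta_0\le1/L$. For every $\rho$-bounded transceiver and any number of WDs, the worst-case expected excess risk of $g_{\rm FD}$ over $\mathcal P$ is at least

$$
\mathcal E(2B)-\frac{CK\ln(3T)\ln(3\rho TB)}{B},
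$$

where $C$ is an absolute constant.

*Proof:* Let $\epsilon$ be the subtracted term. Since $\mathcal E\le1$, we may assume $\epsilon\le1$. As $\Lambda\le3T$, (5) gives $W_\epsilon^{\rm lin}\le B$ for large enough $C$. The stand-alone learner then uses at most $2B$ samples in total. ∎

In particular, suppose that $\mathcal E(n)$ has order $n^{-\beta}$ with $\beta<1$, and that $K$ and $\rho$ are fixed. Then polynomially many rounds cannot improve on the single-device minimax rate.

### B. Softmax Outputs

***Theorem 2:***

(a) For all $K$, $\gamma$ and $\tau$,

$$
W_\epsilon^{\rm soft}\le23K\big(\sqrt2+\gamma(1+\rho)\big)\,\tau/\epsilon^2 .
$$

(b) Let $K=2$, with labels $\pm1$, and let $\gamma>1/4$. There are $c_1,d_0>0$, depending only on $\gamma$ and $\eta_0$, with the following property. For every integer $d\ge d_0$ with $d\ln d\le c_1\tau$, there exist:

- a softmax model and an initialization, shared by two WDs;
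- fixed auxiliary datasets for the two WDs;
- $2d$ further inputs $(j,\pm)$, $1\le j\le d$.

For any $\mathbf s\in\{\pm1\}^d$, give the input $(j,\pm)$ the label $\pm s_j$, and add these samples to WD 2 only. Suppose that both WDs run (2), and that

$$
\|\mathbf r_t^k-\mathbf q_t^k\|_\infty\le c_1/d\quad\text{for all }k,t. \tag{6}
$$

Then the final model of WD 1 has Brier loss at most $0.01$ on each of these $2d$ samples.

Consequently, for $K=2$, fixed $\gamma>1/4$, fixed $\eta_0$ and $\rho$, and fixed $\epsilon\le1/8$,

$$
\Omega(\tau/\log\tau)\le W_\epsilon^{\rm soft}\le O(\tau),
$$

and exact averaging attains the lower bound.

*Proof:* See Appendix C. ∎

The mechanism is a form of time-division multiplexing. If a sample has predicted probability $p$, its distillation gradient contains the factor $p(1-p)$. The sample therefore responds to the teacher only near the decision boundary. Likewise, only samples near the boundary change the class averages appreciably. When different samples cross the boundary at different times, the averages carry their information one after another. The nonconvexity of (2) then amplifies the weak signals that WD 1 has received.

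Condition (6) permits arbitrary small errors, including misalignment. It can also be met on a noisy channel.

***Corollary 2:*** In the setting of Theorem 2(b), suppose that the PS receives (3) with $\sigma_{k,t}\le\sigma$. In each case below, WD 1 has expected Brier loss at most $1/8$ on each of the $2d$ samples.

(a) The PS broadcasts what it receives, and $\sigma\le c_1/\big(d\sqrt{2\ln(256T)}\big)$.

(b) The level $\sigma$ is any fixed number, and the PS broadcasts a moving average of what it receives. The window and a constant step size are chosen suitably, and $T=O(d^3\log^2d)$.

*Proof:* See Appendix C. ∎

### C. General Smooth Models

For models that learn their features, we restrict the transceiver instead. Assumptions 1 and 2 are of the kind used in [3].

***Assumption 1:*** Whenever every $\mathbf r^k$ is a probability vector, $F_i(\cdot;\mathbf r)$ takes values in $[0,f_{\max}]$ and has an $L_1$-Lipschitz gradient.

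***Assumption 2:*** The output $G_\theta(\mathbf u)$ is a probability vector, and is differentiable and $L_2$-Lipschitz in $\theta$.

***Assumption 3:*** Each class contains at least a fraction $\pi_0$ of all training samples. The transceiver is (3), with levels $\sigma_{k,t}\in[\underline\sigma,\overline\sigma]$, $\underline\sigma>0$, that are fixed in advance and known to the stand-alone learner.

The last condition corresponds to conditioning on the fading and normalizing the signals by a fixed bound. It excludes the data-dependent normalization of [3].

***Theorem 3:*** Under Assumptions 1–3, with $\eta_t=\eta_0/\sqrt t$ and $\eta_0\le1/L_1$,

$$
W_\epsilon\le C\sqrt T/\epsilon .
$$

The constant $C$ depends only on $K$, $\gamma$, $\eta_0$ and the constants in the assumptions.

*Proof:* See Appendix D. ∎

## V. Performance Comparison

Consider the task of conveying $d$ arbitrary binary labels to WD 1 with Brier risk at most $1/8$. By Lemma 3 in Appendix A, this requires worth at least $d/2$. For $K=2$, and under the respective hypotheses, we obtain the following costs.

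| Model | Transceiver | Necessary | Sufficient on a constructed instance |
|---|---|---|---|
| Linear outputs | Best $\rho$-bounded | $\tau=e^{\Omega(\sqrt d)}$ | $\tau=e^{O(\sqrt d)}$ |
| Softmax outputs | Best $\rho$-bounded | $\tau=\Omega(d)$ | $\tau=O(d\log d)$, by accurate averaging |
| Softmax outputs | Moving average, fixed noise | $T=\Omega(d)$ | $T=O(d^3\log^2d)$ |
| Smooth, bounded loss | Aligned, steps $\eta_0/\sqrt t$ | $T=\Omega(d^2)$ | Not determined |

With constant steps and accurate averaging, softmax FD can convey one label per $O(\log d)$ rounds. With linear outputs, no $\rho$-bounded transceiver conveys $d$ labels in polynomially many rounds.

The constructions use engineered features and large initial outputs. They show that the first two upper bounds on the worth are essentially the best possible for their model classes. They do not show that these gains occur on typical data, or that averaging is the best transceiver on each instance.

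## VI. Conclusions and Future Directions

We determined how many samples label-wise FD can be worth for fixed-feature models, under the best transceiver with bounded broadcasts. The answer is $\Theta(K\log^2\tau)$ with linear outputs and stable steps. With binary softmax outputs and $\gamma>1/4$, it is linear in $\tau$ up to a logarithm, and accurate averaging attains this order.

Several questions remain. The logarithmic gap in Theorem 2, the case $\gamma\le1/4$, and the exact growth of the worth at a fixed noise level are open. It would also be useful to know whether the boundary-crossing mechanism contributes to the accuracy of FD on natural data.

## Appendix A: Three Statistical Lemmas

The methods in this appendix are known. Lemma 1 uses the leave-one-out argument of [9], [10], and Lemma 2 is the progressive mixture bound [11], [12]. We include proofs of the forms we need.

***Lemma 1:*** Fix functions $\mathbf b(\mathbf u)\in\mathbb R^K$ and $\chi(\mathbf u)\in\mathbb R^p$. There is a learner with $m$ samples such that, for every $P$,

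$$
\mathbb E\,\mathcal R(\hat g)\le\inf_{\mathbf U}\mathcal R(\mathbf b+\mathbf U^\top\chi)+\frac{4p}{m+1}.
$$

*Proof:* Regress $\mathbf y=\mathbf e_v-\mathbf b(\mathbf u)$ on $\chi(\mathbf u)$ by minimum-norm least squares. Add $\mathbf b$ to the prediction and project it onto the probability simplex.

Consider $m+1$ samples. Let $\tilde{\mathbf y}_j$ be the value fitted from all of them, and $\hat{\mathbf y}_j$ the prediction made without sample $j$. Let $h_j\in[0,1]$ be the diagonal entries of the least-squares projection matrix, so that $\sum_jh_j\le p$. If $\mathbf y_j$ is replaced by $\hat{\mathbf y}_j$, the leave-one-out solution is optimal for all $m+1$ samples. Hence $\hat{\mathbf y}_j=\tilde{\mathbf y}_j+h_j(\hat{\mathbf y}_j-\mathbf y_j)$, that is,

$$
\mathbf y_j-\tilde{\mathbf y}_j=(1-h_j)(\mathbf y_j-\hat{\mathbf y}_j).
$$

The learner's leave-one-out loss $a_j$ is at most $\min\{2,\|\mathbf y_j-\hat{\mathbf y}_j\|^2\}$. Therefore

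$$
\|\mathbf y_j-\tilde{\mathbf y}_j\|^2\ge(1-h_j)^2a_j\ge a_j-4h_j .
$$

Average over $j$ and take expectations. The left side is at most the risk of any fixed $\mathbf U$, and $\mathbb Ea_j=\mathbb E\,\mathcal R(\hat g)$. ∎

***Lemma 2:*** Let $\{g_\omega\}$ be a measurable family of simplex-valued predictors, and let $Q$ be a law for $\omega$. There is a learner with $m$ samples such that, for every $P$ and every law $\pi$,

$$
\mathbb E\,\mathcal R(\hat g)\le\int\mathcal R(g_\omega)\,d\pi+\frac{4\,\mathrm{KL}(\pi\|Q)}{m+1}.
$$

*Proof:* Let $S_n(\omega)$ be the total loss of $g_\omega$ on the first $n$ samples. Let $g_n$ be the mean of $g_\omega$ under the law proportional to $e^{-S_n/4}dQ$. The function $\mathbf x\mapsto e^{-\|\mathbf x-\mathbf e_v\|^2/4}$ is concave on the simplex, since $\|\mathbf x-\mathbf e_v\|^2\le2$ there. Jensen's inequality and telescoping give

$$
\sum_{n=0}^m\|g_n(\mathbf u_{n+1})-\mathbf e_{v_{n+1}}\|^2\le-4\ln\int e^{-S_{m+1}/4}dQ\le\int S_{m+1}\,d\pi+4\,\mathrm{KL}(\pi\|Q).
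$$

Take expectations, and set $\hat g=(m+1)^{-1}\sum_{n=0}^mg_n$. Convexity of $\mathcal R$ finishes the proof. ∎

***Lemma 3:*** Fix a local instance and environments indexed by $\mathbf s\in\{\pm1\}^d$. Suppose that the law of the test input does not depend on $\mathbf s$, and that the input determines a uniformly distributed index $j\le d$. Suppose also that, given the input, the label is one of two distinct classes according to $s_j$. If $\mathbb E\,\mathcal R(g_{\rm FD})\le1/8$ for every $\mathbf s$, then $W_\epsilon\ge d/2$ for $\epsilon\le1/8$.

*Proof:* Draw $\mathbf s$ uniformly. With probability at least $1-m/d$, the test index is absent from the $m$ samples. On this event, any stand-alone learner has expected loss at least $1/2$. Thus $(1-m/d)/2\le1/4$. ∎

## Appendix B: Proof of Theorem 1

Write $B=B_1$, and let $\phi_b$ and $v_b$ be the features and labels of WD 1. The update (2) is

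$$
\Theta_{t+1}=(\mathbf I-\eta_t\mathbf A)\Theta_t+\eta_t\mathbf C+\eta_t\sum_k\mathbf m_k(\mathbf r_t^k)^\top,
$$

where

$$
\mathbf A=\frac LB\sum_b\phi_b\phi_b^\top,\qquad\mathbf m_k=\frac{2\gamma}B\sum_{b:\,v_b=k}\phi_b,
$$

and $\mathbf C$ depends only on the local instance. We have $0\preceq\mathbf A\preceq L\mathbf I$ and $\sum_k\|\mathbf m_k\|\le2\gamma\le L$. Iterating gives

$$
\Theta_{T+1}=\Theta^\circ+\sum_{t,k}\psi_t(\mathbf A)\mathbf m_k(\mathbf r_t^k)^\top,\qquad\psi_t(\lambda)=\eta_t\prod_{s=t+1}^T(1-\eta_s\lambda), \tag{7}
$$

where $\Theta^\circ$ does not depend on the environment.

### 1) Upper bound

We show that (7) stays close to a fixed subspace of small dimension. The underlying approximation phenomenon is classical in rational approximation [13] and in the study of controllability Gramians [14], [15].

Let $\ell=\lceil\log_2\Lambda\rceil$ and $a_l=2^{-l}L$. Partition $[0,L]$ into the intervals $I_l=(a_l/2,a_l]$ for $0\le l<\ell$, and $I_\ell=[0,a_\ell]\subset[0,1/\tau]$.

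For $l<\ell$ and complex $z$ with $|z-a_l|\le a_l$,

$$
|1-\eta_sz|\le(1-\eta_sa_l)+\eta_sa_l=1,
$$

so $|\psi_t(z)|\le\eta_t$. On the disc $|z|\le2/\tau$ we have $|\psi_t(z)|\le e^2\eta_t$. Each interval lies within half the radius of the center of its disc. By Cauchy's estimate, the Taylor polynomial of degree $n-1$ at that center approximates $\psi_t$ on the interval within $2e^22^{-n}\eta_t\le15\cdot2^{-n}\eta_t$.

Let $\mathbf E_l$ be the spectral projector of $\mathbf A$ onto $I_l$, and set

$$
\mathcal S=\operatorname{span}\{\mathbf A^j\mathbf E_l\mathbf m_k:\ 0\le j<n,\ 0\le l\le\ell,\ 1\le k\le K\}.
$$

This space does not depend on the environment, and its dimension is $p\le Kn(\ell+1)$.

Take expectations in (7), use $\|\mathbb E\mathbf r_t^k\|\le\rho$, and replace each $\psi_t$ by its piecewise polynomial approximation. This produces a matrix $\tilde\Theta$ such that the columns of $\tilde\Theta-\Theta^\circ$ lie in $\mathcal S$ and

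$$
\|\mathbb E\Theta_{T+1}-\tilde\Theta\|_F\le15\rho L\tau2^{-n}\le\epsilon/8
\quad\text{for } n=\lceil\log_2(120\rho\Lambda/\epsilon)\rceil .
$$

Let $R=\mathbb E\,\mathcal R(g_{\rm FD})$. If $R\ge2$, every simplex-valued predictor is good enough. Otherwise, convexity gives $\mathcal R(G_{\mathbb E\Theta_{T+1}})\le R$. Since $\|\phi\|\le1$,

$$
\mathcal R(G_{\tilde\Theta})\le(\sqrt R+\epsilon/8)^2\le R+\epsilon/2 .
$$

Apply Lemma 1 with $\mathbf b=G_{\Theta^\circ}$, and with $\chi$ the coordinates of the projection of $\phi$ onto $\mathcal S$. Its additional risk is at most $\epsilon/2$ once $m+1\ge8p/\epsilon$. This proves (5).

### 2) Lower bound

Set

$$
J=\Big\lfloor\frac{\ln^2\tau}{64\pi^2}\Big\rfloor,\qquad h=\frac{16\pi^2}{\ln\tau},\qquad\lambda_j=\tau^{-1/4}e^{-jh}\in[\tau^{-1/2},\tau^{-1/4}]\quad(1\le j\le J).
$$

Let $B=D=JK$, and let $\{\mathbf f_{jk}\}$ be an orthonormal basis of $\mathbb R^D$. For each $(j,k)$, WD 1 has one sample with label $k$, initial output zero and feature $\sqrt{B\lambda_j/L}\,\mathbf f_{jk}$. These features have norm at most one for large $\tau$, and $\mathbf A\mathbf f_{jk}=\lambda_j\mathbf f_{jk}$. We use the teachers

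$$
\mathbf r_t^k=\tfrac12(\mathbf e_1+\mathbf e_2)+\tfrac12w_t^k(\mathbf e_1-\mathbf e_2),\qquad|w_t^k|\le1 .
$$

The test distribution is uniform on $JK$ new inputs with features $\mathbf f_{jk}$. Input $(j,k)$ has label 1 if $s_{jk}=1$, and label 2 otherwise. Choose $\mathbf z_0$ on these inputs so that the final output is $(\mathbf e_1+\mathbf e_2)/2$ when all $w_t^k=0$. By (7), the test risk is zero if

$$
\lambda_j\sum_t\psi_t(\lambda_j)w_t^k=\frac{s_{jk}\sqrt{BL\lambda_j}}{2\gamma}\quad\text{for all }j,k. \tag{8}
$$

The right side is $O(\sqrt{JK}\,\tau^{-1/8})$.

Let $\Pi_t(\lambda)=\prod_{s=t}^T(1-\eta_s\lambda)$, and let $t_0$ be the last round with $\sum_{t\ge t_0}\eta_t\ge\tau/2$. Put $w_t^k=0$ for $t<t_0$, and $w_t^k=\sum_lc_{lk}\Pi_{t+1}(\lambda_l)$ for $t\ge t_0$. For each $k$, (8) is then a linear system in the $c_{lk}$, with matrix

$$
\tilde H_{jl}=\lambda_j\sum_{t\ge t_0}\eta_t\Pi_{t+1}(\lambda_j)\Pi_{t+1}(\lambda_l).
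$$

Telescoping gives

$$
1-\Pi_{t_0}(\lambda_j)\Pi_{t_0}(\lambda_l)=\sum_{t\ge t_0}\eta_t(\lambda_j+\lambda_l-\eta_t\lambda_j\lambda_l)\Pi_{t+1}(\lambda_j)\Pi_{t+1}(\lambda_l).
$$

Since $\Pi_{t_0}(\lambda_j)\le e^{-\sqrt\tau/2}$, it follows that $\tilde H_{jl}=H_{jl}+O(\tau^{-1/4})$, where $H_{jl}=\lambda_j/(\lambda_j+\lambda_l)$. The inversion formula for Cauchy matrices [16] gives

$$
(H^{-1})_{jl}=\frac{4\lambda_j}{\lambda_j+\lambda_l}\,\omega_j\omega_l,\qquad\omega_j=\prod_{i\ne j}\frac{\lambda_j+\lambda_i}{\lambda_j-\lambda_i}.
$$

Moreover,

$$
\ln|\omega_j|\le2\sum_{n\ge1}\ln\coth\frac{nh}2\le\frac2h\int_0^\infty\ln\coth\frac x2\,dx=\frac{\pi^2}{2h}.
$$

Thus $\|H^{-1}\|_\infty\le4J\tau^{1/16}$ in the maximum row-sum norm. Since $\|\tilde H-H\|_\infty=O(J\tau^{-1/4})$, we get $\|\tilde H^{-1}\|_\infty\le8J\tau^{1/16}$ for large $\tau$. Hence (8) has a solution with

$$
|w_t^k|\le\sum_l|c_{lk}|=O\big(J^{5/2}\sqrt K\,\tau^{-1/16}\big).
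$$

This is at most one for large $\tau$, because $K\le\tau^{1/16}$.

The PS needs only the $JK$ bits $s_{jk}$. A second WD holding the labeled test inputs sends them in the $\Omega(\tau)$ rounds before $t_0$. Lemma 3 with $d=JK$ proves (b). ∎

## Appendix C: Proofs of Theorem 2 and Corollary 2

### 1) Upper bound

The gradient of one sample's loss with respect to its logits is

$$
G-\mathbf e_v+2\gamma(\operatorname{diag}G-GG^\top)(G-\mathbf r^v).
$$

The softmax Jacobian $\operatorname{diag}G-GG^\top$ has norm at most $1/2$. By (4), the gradient therefore has root mean square at most $H=\sqrt2+\gamma(1+\rho)$.

Let $\Phi$ be the $B\times D$ feature matrix of WD 1, and let $\Sigma=\Phi^\top\Phi/B$, so that $\operatorname{tr}\Sigma\le1$. Summing the updates and using Minkowski's inequality,

$$
\Theta_{T+1}=\Phi^\top\mathbf X/B\quad\text{for some }\mathbf X\in\mathbb R^{B\times K}\text{ with }\mathbb E\|\mathbf X\|_F^2\le BH^2\tau^2 .
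$$

For $a,\beta>0$, let $Q$ be the law of a matrix with independent $\mathcal N(0,\beta\mathbf I+a\Sigma)$ columns. Given $\Theta_{T+1}$, let $\pi$ be the law obtained by adding independent $\mathcal N(0,\beta)$ noise to its entries. The formula for the divergence between Gaussians gives

$$
\mathrm{KL}(\pi\|Q)\le\frac K2\ln\det\Big(\mathbf I+\frac a\beta\Sigma\Big)+\frac12\operatorname{tr}\big[\Theta_{T+1}^\top(\beta\mathbf I+a\Sigma)^{-1}\Theta_{T+1}\big]\le\frac{Ka}{2\beta}+\frac{\|\mathbf X\|_F^2}{2aB}.
$$

For $a=H\tau\sqrt{\beta/K}$, the expectation is at most $H\tau\sqrt{K/\beta}$.

The Brier loss is $\sqrt2$-Lipschitz in the logits, so the added noise raises the expected risk by at most $\sqrt{2K\beta}$. Take $\beta=\epsilon^2/(8K)$. Applying Lemma 2 and averaging over $\Theta_{T+1}$, we obtain

$$
\mathbb E\,\mathcal R(\hat g)\le\mathbb E\,\mathcal R(g_{\rm FD})+\frac\epsilon2+\frac{4\sqrt8\,KH\tau}{\epsilon(m+1)} .
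$$

Since $8\sqrt8<23$, part (a) follows.

### 2) Construction for the lower bound

Designing a model so that gradient descent performs a prescribed computation is an idea used, for example, in [17]. Here the model must be a logistic regression, and the WDs interact only through (1).

Write each feature as $\mathbf x/\sqrt2$, and let $\theta$ be the difference of the two columns of $\Theta$, divided by $\sqrt2$. The logit difference is then $\theta^\top\mathbf x$ plus an offset, and (2) is gradient descent on $\theta$. The *margin* of a sample is its label times its logit difference. We may specify a sample by its label and its margin, which can be any affine function of $\theta$ with gradient norm at most $\sqrt2$.

Let $p(z)=1/(1+e^{-z})$ and $r^v=(1+\mathbf r^v[v]-\mathbf r^v[-v])/2$. Up to a constant, a sample with label $v$ and margin $z$ has loss $-\ln p(z)+2\gamma(p(z)-r^v)^2$. The negative derivative of this loss is $h(z,r^v)$, where

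$$
h(z,r)=(1-p)\big[1+4\gamma p(r-p)\big],\qquad b(z):=\partial_rh=4\gamma p(1-p),\qquad p=p(z).
$$

By (6), $r_t^v$ is within $c_1/d$ of the mean of $p(z)$ over all samples with label $v$.

Choose $\alpha>0$ with $4\gamma(1-\alpha)>1$ and $4\gamma\alpha\le1/2$. In this proof, $C$ and $c$ denote positive constants that depend only on $\gamma$. Uniformly over $|r-1|\le\alpha$,

$$
\frac{1-p}2\le h\le C,\qquad|\partial_zh|+b\le Ce^{-|z|},\qquad h(-\infty,r)=1,\qquad h(+\infty,r)=0. \tag{9}
$$

As a polynomial in $p$, $h$ has derivative $4\gamma r-1\ge c$ at $p=0$. Hence, for a sufficiently large constant $A$, the function

$$
\ell(y,r)=h(-A+y,r)-h(-A-y,r)
$$

satisfies

$$
\ell(y,r)\ge\kappa y\quad\text{for }0\le y\le4, \tag{10}
$$

with $\kappa=\kappa(\gamma)>0$. This function is odd in $y$ and tends to $-1$ as $y\to\infty$.

The parameters are $\theta=(\vartheta,\delta_1,\dots,\delta_d)$, all initially zero. Define the *clock* $\xi=a\vartheta$, and put $x_j=\xi-(d+j)\Delta$. We choose the spacing $\Delta\ge2$ large first, then $a\in(0,1)$ small, and finally $d_0$ large and $c_1$ small. Constants $C_*$ and $c_*$ may depend on $\gamma,\eta_0,\Delta,a$, and $o(1)$ refers to $d\to\infty$.

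Fix an integer $n_0\ge12/\alpha$. For each $j\le d$ and each label $v=\pm1$, both WDs hold the following samples.

| Type | Number | Margin |
|---|---|---|
| Driver | 1 | $\vartheta-\tau^2$ |
| Gate | 1 | $x_j+v\delta_j$ |
| Latch | 2 | $-A+\delta_j$ and $-A-\delta_j$ |
| Ballast | $n_0$ | the constant $z$ with $p(z)=1-1/n_0$ |

The drivers advance the clock, and the gates transmit and receive one label at a time. The latches amplify what is received, and the ballast keeps the teacher near one.

The task input $(j,\pm)$ has logit difference $\pm\delta_j$. With its label $\pm s_j$, its margin is $y_j=s_j\delta_j$. WD 2 holds these $2d$ task samples. WD 1 instead holds $d$ more ballast samples of each label.

Each WD thus has $B=2d(n_0+5)$ samples, and each label occurs $B$ times in the network. The ballast ensures that $|r_t^v-1|\le6/(n_0+5)+c_1/d\le\alpha$ in every round, so (9) and (10) always apply.

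We use a superscript $i$ for WD $i$ when needed, and call a sum of step sizes *elapsed time*. The updates at WD $i$ are

$$
\xi\leftarrow\xi+\frac{a\eta_t}B\sum_{j,v}\Big[h(\vartheta-\tau^2,r^v)+a\,h(x_j+v\delta_j,r^v)\Big], \tag{11}
$$

$$
y_j\leftarrow y_j+\frac{\eta_t}B\Big[\sum_v\ell(y_j,r^v)+\mathbb 1_{\{i=2\}}\sum_vh(y_j,r^v)+s_j\Gamma_j\Big], \tag{12}
$$

where the gate term is

$$
\Gamma_j=\big[h(x_j+\delta_j,r^+)-h(x_j,r^+)\big]+\big[h(x_j,r^-)-h(x_j-\delta_j,r^-)\big]+(r^+-r^-)\,b(x_j). \tag{13}
$$

### 3) Analysis of the construction

*Step 1: The clocks advance steadily.* By (9), $\vartheta\le C\tau$ throughout. Each driver therefore has margin at most $-d$, and its value of $h$ is $1+O(e^{-d})$. Let $\mu=2da/B$, which does not depend on $d$. For small $a$, (11) shows that each increment of $\xi$ lies in $[\mu\eta_t/2,\,2\mu\eta_t]$ and is at most $1/2$.

It follows that the rounds in which $\xi$ lies in a given unit interval account for elapsed time at most $3/\mu$. They account for at least $1/(4\mu)$ if $\xi$ crosses the whole interval. In particular,

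$$
\sum_t\eta_te^{-|x_{j,t}|/4}\le C/\mu. \tag{14}
$$

*Step 2: The margins $y_j$ stay bounded.* Call the sum of the first two terms in the bracket of (12) the *drift*. By the limits in (9), there is $Y=Y(\gamma)\ge4$ such that the drift is negative for $y_j\ge Y$ and positive for $y_j\le-Y$.

While $|y_j|\le Y+1$, (9) and (13) give $|\Gamma_j|\le Ce^{-|x_j|}$. By (14), the total absolute contribution of $\Gamma_j$ to $y_j$ is then at most $C/(\mu B)=o(1)$. A single update also changes $y_j$ by $o(1)$. Starting from the last round with $|y_j|\le Y$, we see by induction that $|y_j|\le Y+o(1)\le Y+1$ in all rounds, at both WDs.

*Step 3: WD 2 learns the labels first.* For a small constant $y_0>0$, the drift of WD 2 is at least $c$ on $[-y_0,4]$. This follows from (9), (10) and $|\ell(y,r)|\le C|y|$. Since the gate term contributes $o(1)$ in total, every $y_j^2$ reaches 3 within elapsed time $CB$ and stays above 2 afterwards. During that time $\xi^1\le2\mu CB=4Cad\le d$, for small $a$. Consequently,

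$$
y_j^2\ge2\quad\text{whenever }|x_j^1|\le\Delta/2. \tag{15}
$$

*Step 4: The clocks stay synchronized.* Let $t^*$ be the first round with $\xi^1\ge4d\Delta$. By Step 1, it occurs within elapsed time $5B\Delta/a$.

We always have $\sum_je^{-|x_j|}\le C$. By (9) and Step 2, the sum $\sum_{j,v}h(x_j+v\delta_j,r^v)$ is therefore within $C$ of $\sum_{j,v}h(x_j,r^v)$, and the latter is $C$-Lipschitz in $\xi$. The two WDs use the same teacher, and their driver sums differ by $O(de^{-d})$. Thus $E_t=|\xi_t^1-\xi_t^2|$ satisfies

$$
E_{t+1}\le E_t+\frac{Ca^2\eta_t}B(1+E_t),\qquad E_1=0 .
$$

For $t\le t^*$ and small $a$, this gives $E_t\le e^{5Ca\Delta}-1\le1$.

*Step 5: WD 1 receives every label.* Apart from the gates, all samples occur in pairs with opposite labels and equal margins. Hence

$$
B(r^+-r^-)=\sum_{i=1}^2\sum_{l=1}^d\big[p(x_l^i+\delta_l^i)-p(x_l^i-\delta_l^i)\big]+\zeta, \tag{16}
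$$

where $|\zeta|\le2Bc_1/d\le e^{-\Delta}$ for small $c_1$. Each bracket has the sign of $\delta_l^i$ and magnitude at most $C|\delta_l^i|e^{-|x_l^i|}$. In particular, $B|r^+-r^-|\le C$.

Fix $j$, and write $y_t$ and $x_t$ for the values of $y_j^1$ and $x_j^1$ in round $t$. The latch terms and the two brackets in (13) have magnitude at most $C|y_t|$. So (12) takes the form

$$
y_{t+1}=\Big(1+\frac{\eta_tk_t}B\Big)y_t+\frac{\eta_tu_t}{B^2},\qquad|k_t|\le C,\qquad u_t=s_jB(r_t^+-r_t^-)\,b(x_t). \tag{17}
$$

Before $t^*$, every product of consecutive multipliers in (17) lies in $[c_*,C_*]$. With (14), this gives $|y_t|\le C_*/B^2$ for $t\le t^*$. The same holds for every $j$, so WD 1 contributes only $o(1)$ to (16) in these rounds.

Suppose that $|x_t|\le\Delta/2$. By Step 4, the brackets of WD 2 with $l\ne j$ total at most $Ce^{-\Delta/2}$ in magnitude. By (15), its bracket with $l=j$ has sign $s_j$. If also $|x_t|\le1$, then $|x_j^2|\le2$, and that bracket has magnitude at least $p(4)-p(0)$. When $|x_t|>\Delta/2$, we use $|u_t|\le Ce^{-|x_t|}$. Together, these bounds give

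$$
u_t\ge c\,\mathbb 1_{\{|x_t|\le1\}}-Ce^{-\Delta/4}e^{-|x_t|/2}\qquad(t<t^*). \tag{18}
$$

Let $\Pi_t=\prod_{t<n<t^*}(1+\eta_nk_n/B)$, and let $t'$ be a round with $|x_{t'}|\le1$. By Step 1, for large $d$,

$$
\Big|\ln\frac{\Pi_t}{\Pi_{t'}}\Big|\le\frac{C(|x_t|+2)}{\mu B}\le\frac{|x_t|+2}4 .
$$

Now solve (17), and apply (18), (14) and the lower bound on crossing times from Step 1:

$$
y_{t^*}=\frac1{B^2}\sum_{t<t^*}\eta_tu_t\Pi_t\ge\frac{\Pi_{t'}}{\mu B^2}\big(c-Ce^{-\Delta/4}\big).
$$

The constants $c$ and $C$ do not depend on $\Delta$ or $a$. We may therefore fix $\Delta$ so that $Ce^{-\Delta/4}\le c/2$. Then $y_j^1\ge c_*/B^2$ in round $t^*$, for every $j$.

*Step 6: The latches amplify the labels.* From round $t^*$ on, $x_j^1\ge2d\Delta$, so $|\Gamma_j|\le Ce^{-2d\Delta}$ at WD 1. For large $d$, this is at most $\kappa c_*/B^2$. By (10) and (12), whenever $c_*/B^2\le y_t\le4$,

$$
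y_{t+1}\ge(1+\kappa\eta_t/B)\,y_t .
$$

Thus $y_t$ reaches 3 within further elapsed time $C_*B\ln B$. It never falls below 3 again, because it increases on $[3,4]$ and each update is $o(1)$.

The total elapsed time needed is at most $C_*d\ln d$, which is less than $\tau$ for small $c_1$. The final Brier loss on each task sample is at most $2(1-p(3))^2<0.01$.

Finally, take $P$ uniform on the task samples and use exact averaging, which satisfies (4) with $\rho=1$. The local instance of WD 1 does not depend on $\mathbf s$. Lemma 3 gives $W_\epsilon^{\rm soft}\ge d/2$, and $d$ can have order $\tau/\ln\tau$. ∎

### 4) Proof of Corollary 2

It suffices that (6) fails with probability at most $1/32$, since $0.01+2/32<1/8$. In case (a), a union bound over the $4T$ entries gives failure probability at most $8T\exp(-c_1^2/(2d^2\sigma^2))\le1/32$.

For (b), suppose that (6) has held so far. In one round with step $\eta$, the latch and task margins change by $O(\eta/d)$. The gate margins change by $O(\eta)$, but the derivatives of $p$ at these margins sum to $O(1)$. The drivers contribute $O(\eta e^{-d})$ to the change of the averages. Hence each entry of (1) changes by at most $C_*\eta/d$.

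Let the PS average its last $w$ receptions. For rounds before the first it uses the exact initial averages, which do not depend on $\mathbf s$. With $\eta=c_2/w$ for a small constant $c_2$, the lag causes an error of at most $c_1/(2d)$.

Each averaged noise entry is sub-Gaussian with variance parameter $\sigma^2/w$. All of these entries are at most $c_1/(2d)$ in magnitude, except with probability

$$
8T\exp\big(-c_1^2w/(8d^2\sigma^2)\big).
$$

Take $w=\lceil C_2d^2\ln d\rceil$ and $T=\lceil d\ln d/(c_1\eta)\rceil=O(d^3\log^2d)$. For $C_2$ large enough in terms of $\sigma$, $\gamma$ and $\eta_0$, this probability is at most $1/32$. Outside that event, (6) holds in all rounds by induction. ∎

## Appendix D: Proof of Theorem 3

The final model of WD 1 is a function of its local instance and the teacher sequence. By Lemma 2, it suffices to find a law $Q$ for this sequence, independent of the environment, such that the true law $\pi$ satisfies $\mathrm{KL}(\pi\|Q)\le C\sqrt T$. All sums over rounds below are restricted to $t\le T$.

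Let $\beta_i=B_i/\sum_jB_j$ and $V_t=\sum_i\beta_iF_i(\theta_{i,t};\mathbf q_t)\in[0,f_{\max}]$. The class averages minimize this weighted sum over all teachers, so

$$
V_{t+1}\le\sum_i\beta_iF_i(\theta_{i,t+1};\mathbf q_t).
$$

The gradient in (2) is affine in the teacher. It therefore equals $\nabla F_i(\theta_{i,t};\mathbf q_t)$ plus a martingale difference with second moment at most $\nu^2=4\gamma^2L_2^2K\overline\sigma^2$. Put $a_t=\mathbb E\sum_i\beta_i\|\nabla F_i(\theta_{i,t};\mathbf q_t)\|^2$. Smoothness and $\eta_t\le1/L_1$ give

$$
\mathbb EV_{t+1}\le\mathbb EV_t-\tfrac12\eta_ta_t+\tfrac12L_1\nu^2\eta_t^2 .
$$

Let $n\ge4$ be a power of two. Summing over $n/2\le t<2n$ gives $\sum\eta_ta_t\le C$, and hence

$$
\sum_{n/2\le t<2n}\eta_t^2a_t\le C/\sqrt n. \tag{19}
$$

Let $w=\lfloor\sqrt n\rfloor\le n/2$. For $n\le t<2n$, define $\hat{\mathbf q}_t^k=w^{-1}\sum_{s=t-w}^{t-1}\mathbf r_s^k$. For $t<4$, set $\hat{\mathbf q}_t^k=0$. Let $Q$ be the law under which, given the past, the $\mathbf r_t^k$ are independent with laws $\mathcal N(\hat{\mathbf q}_t^k,\sigma_{k,t}^2\mathbf I)$. In a fixed environment, $\mathbf q_t$ is a function of the past teachers. The chain rule then gives

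$$
\mathrm{KL}(\pi\|Q)\le\frac1{2\underline\sigma^2}\sum_{t,k}\mathbb E\|\mathbf q_t^k-\hat{\mathbf q}_t^k\|^2 .
$$

For $t-w\le s<t$, Assumptions 2 and 3 imply

$$
\sum_k\mathbb E\|\mathbf q_t^k-\mathbf q_s^k\|^2\le\frac{L_2^2}{\pi_0}\,\mathbb E\sum_i\beta_i\|\theta_{i,t}-\theta_{i,s}\|^2\le\frac{2L_2^2}{\pi_0}\sum_{l=t-w}^{t-1}\eta_l^2\,(wa_l+\nu^2).
$$

The last step uses the Cauchy–Schwarz inequality for the gradients and orthogonality for the martingale differences. The averaged channel noise in $\hat{\mathbf q}_t$ has total second moment at most $K^2\overline\sigma^2/w$. Summing over the block and using (19),

$$
\sum_{n\le t<2n}\sum_k\mathbb E\|\mathbf q_t^k-\hat{\mathbf q}_t^k\|^2\le C\Big(\frac{w^2}{\sqrt n}+w+\frac nw\Big)\le C\sqrt n .
$$

The first three rounds contribute a constant. Summing over the powers of two $n\le T$ gives $\mathrm{KL}(\pi\|Q)\le C\sqrt T$. ∎
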